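\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\neigh}{\mathcal{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tX}{\tilde X}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\id}{id}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

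\title{Local Optimality Implies Global Optimality\\ in Discretized Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse solvers for discrete optimal transport optimize repeatedly over pairs of points near the support of the current plan. We prove that for regular data this search cannot get stuck. For the squared Euclidean cost and any discretization at scale $h$ of two positive H\"older densities on a cube, a plan that is optimal within distance $Rh$ of its own support is globally optimal, with $R$ independent of $h$. This holds in every dimension, for arbitrary point clouds and for costs with noise of order $h^2$. It fails for densities that are merely continuous.
The proof shows that such plans are Lipschitz down to scale $h$ and lie within $O(h\log(1/h))$ of the continuous optimal map, which is sharp.
Complexity bounds follow. On a grid with $N$ points, $O(\log^3N)$ sub-problems with $O(N\log N)$ variables lead from any sparse initial plan to an exact solution, and a version of Schmitzer's multi-scale shielding algorithm needs at most three sub-problems per level.
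\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and Motivation}
Optimal transport between two measures with $N$ atoms is a linear program with $N^2$ variables, of which fewer than $2N$ are needed at the optimum. Sparse solvers try to guess these variables. They solve the problem on a small set of pairs, build a new set around the support of the result, and repeat, usually from coarse to fine \cite{OR,Sch,GM}. Such methods perform very well on images \cite{DOTmark,GridOT}.

Their motivation comes from the continuum. On a convex domain and for quadratic cost, being an optimal map is a local property, because convexity of the potential is. On the line, the Monge property is a discrete counterpart. Schmitzer \cite{Sch} sought a counterpart in higher dimensions. He observed that a search among the neighbours of the support can stop at a sub-optimal plan. His \emph{shielding neighbourhoods} contain further pairs, found by a geometric search, with which local optimality does certify global optimality. The certificate is unconditional, but the number of iterations was not bounded, and the size of the neighbourhoods only under an unproved Lipschitz hypothesis. The complexity of the method is left open in \cite{Sch}, where a priori regularity of the discrete plans is identified as the missing ingredient.

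Since then, discretization errors have been estimated for the cost \cite{BH} and, in mean square, for maps and plans \cite{Ber,LN}. Regularity above a microscopic scale has been obtained for rough measures by Goldman, Huesmann and Otto \cite{GHO}, see also \cite{JMM}, and for regularized transport in \cite{GK,CKX}. These are the closest earlier results. They concern global minimizers, and use comparison with distant competitors or monotonicity between distant points. Neither is available for a plan that is only known to be optimal near its support.

\subsection{Outline and Contribution}
Section \ref{sec:background} fixes the setting. Section \ref{sec:local} contains the main result, Theorem \ref{thm:local}: for discretizations of H\"older densities, \emph{optimality within a bounded number of mesh widths of the support implies exact global optimality}. The plan is not assumed to be close to the optimum or regular in any sense. The same proof gives the a priori regularity of optimal plans, up to the boundary (Theorem \ref{thm:reg}). It is a compactness argument in the tradition of \cite{AL,Simon}.

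In Section \ref{sec:algorithm} we bound the number and the size of the sub-problems in two sparse algorithms with a black-box internal solver. One converges geometrically from any initial plan. The other is the multi-scale algorithm of \cite{Sch} with a particular choice of shielding neighbourhood. Section \ref{sec:examples} shows that H\"older continuity cannot be weakened to continuity, and that the logarithm in our error estimate is necessary. Section \ref{sec:conclusion} discusses what remains open.

\section{Background on Optimal Transport}
\label{sec:background}

\paragraph{Notation.}
Let $Q=[0,1]^d$, and fix $\sigma\in(0,1)$, $\Lambda\ge1$ and $\eta\ge0$. Constants $C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $d,\sigma,\Lambda,\eta$, and on the test function or compact set when there is one. Balls $B(z,r)$ are closed. We write $W_\infty(\mu,\mu')\le h$ if some coupling of $\mu$ and $\mu'$ moves no mass further than $h$.

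\paragraph{Discrete Optimal Transport.}
We use the terminology of \cite{Sch}. Let $\mu,\nu$ be probability measures with finite supports $X,Y$, and let $c:X\times Y\to\R$. The problem is to minimize $\int c\,d\pi$ over the couplings $\pi$ of $\mu$ and $\nu$. We write $\gap(\pi)$ for the excess of $\int c\,d\pi$ over the minimum, and call $x$ and $y$ \emph{partners} if $(x,y)\in\spt\pi$.

A coupling is a \emph{local optimizer} for $\neigh\subset X\times Y$ if it is optimal among the couplings supported in $\neigh$. By duality, a coupling supported in $\neigh$ is a local optimizer if and only if there are \emph{local dual optimizers} $\alpha:X\to\R$, $\beta:Y\to\R$ whose \emph{slack}
\[
D(x,y)=c(x,y)-\alpha(x)-\beta(y)
\]
is non-negative on $\neigh$ and zero on $\spt\pi$. If $D\ge0$ on all of $X\times Y$, then $\pi$ is globally optimal, and $\gap(\pi')=\int D\,d\pi'$ for every coupling $\pi'$.

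\begin{definition}[Discretization]
\label{def:disc}
Let $f,g\ge1/\Lambda$ be probability densities on $Q$ with $C^{0,\sigma}$ norms at most $\Lambda$. For $h\in(0,1]$, an \emph{$h$-discretization} is a discrete problem with $X,Y\subset Q$ and
\[
W_\infty(\mu,f)\le h,\qquad W_\infty(\nu,g)\le h,\qquad
\big|c(x,y)-\tfrac12|x-y|^2\big|\le\eta h^2 .
\]
\end{definition}

The basic example is the \emph{grid discretization}: $Q$ is divided into $N$ equal cubes and the mass of each is placed at its centre, so that $h$ is of order $N^{-1/d}$. Independent samples of size $N$ qualify with high probability, with $h$ larger by a logarithmic factor \cite{GS}. The parameter $\eta$ allows for bounded noise on the scale of a pixel, as in \cite[Sect.~5.5]{Sch}.

\paragraph{Continuous Optimal Transport.}
Let $G$ be the group generated by the reflections in the faces of $Q$. Extend $f,g$ to $G$-invariant, hence $2\Z^d$-periodic, functions on $\R^d$. This reflection is a known device, see e.g.\ \cite{Jha}. We use two classical results.
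\begin{itemize}
\item[(F1)] Up to a constant, there is a unique convex $\varphi:\R^d\to\R$ such that $\varphi-\frac12|\cdot|^2$ is periodic and $T=\nabla\varphi$ pushes $f$ forward to $g$. It satisfies $C^{-1}I\le\nabla^2\varphi\le CI$ and $\|\nabla^2\varphi\|_{C^{0,\sigma}}\le C$ (Cordero-Erausquin \cite{CE}, with Caffarelli's estimates \cite{Caf,Fig}).
\item[(F2)] If $U:\R^d\to\R$ is convex and $\nabla U$ pushes Lebesgue measure forward to a positive multiple of Lebesgue measure, then $U$ is a quadratic polynomial. Indeed, $U$ is an entire Alexandrov solution of $\det\nabla^2U=\text{const}$, and the J\"orgens--Calabi--Pogorelov theorem applies \cite[Chap.~4]{Fig}.
\end{itemize}
By uniqueness $T$ commutes with $G$. Being monotone, it therefore maps $Q$ to $Q$, where it is the optimal map between the original densities.

\section{Local and Global Optimality}
\label{sec:local}

\subsection{Main Results and Intuition}

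\begin{definition}[Local Neighbourhood]
For a coupling $\pi$ and $\rho>0$ let
\[
\neigh_\rho(\pi)=\{(x',y)\in X\times Y:\ |x'-x|\le\rho\text{ for some }(x,y)\in\spt\pi\}.
\]
\end{definition}
This set is contained in the $\rho$-neighbourhood of $\spt\pi$ in $X\times Y$, so the next theorem applies to that neighbourhood as well.

\begin{theorem}[Locality]
\label{thm:local}
There is $R=R(d,\sigma,\Lambda,\eta)$ such that, in every $h$-discretization, a coupling $\pi$ that is a local optimizer for $\neigh_{Rh}(\pi)$ is globally optimal.
\end{theorem}

\begin{theorem}[Regularity]
\label{thm:reg}
Let $\pi$ and $(\alpha,\beta)$ be primal and dual optimizers of an $h$-discretization. Then $\alpha$ agrees with $\frac12|\cdot|^2-\varphi$ up to a constant and an error $O(h)$. For all $(x,y),(x',y')\in\spt\pi$,
\begin{gather}
|(y-y')-(T(x)-T(x'))|\le Ch\log\big(2+|x-x'|/h\big),\label{eq:lip}\\
|y-T(x)|\le Ch\log(2/h),\label{eq:sup}\\
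C^{-1}|x-x'|^2-Ch^2\le D(x',y)\le C\big(|x-x'|^2+h^2\big).\label{eq:slack}
\end{gather}
\end{theorem}
In particular $|y-y'|\lesssim|x-x'|+h$. For optimal plans on grids, this is the Lipschitz hypothesis of \cite[Sect.~5.2]{Sch}.

Here is the idea. Local optimality provides a potential $u$ of which $y$ is a subgradient at $x$, but only on a ball of radius $Rh$. A point cloud need not contain straight lines, so this does not make $u$ convex. It does make $u$ nearly convex on every ball, relative to its oscillation there (Sect.~\ref{sec:convex}). We then consider the smallest length $K$ such that the slope of $u-\varphi$ fluctuates by at most $K$ on each scale above $K$. If $K\gg h$, a blow-up produces a non-trivial solution of the Monge--Amp\`ere equation or of its linearization, and neither exists (Sect.~\ref{sec:blowup}). Hence $K\lesssim h$. Uniform convexity of $\varphi$ then implies all dual constraints at distance more than $Ch$ from the support.

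\subsection{Reflection and Affine Approximation}
Until the end of Section \ref{sec:local}, $\pi$ is a local optimizer for $\neigh_\rho(\pi)$, where $\rho\ge8h$, with local dual optimizers $(\alpha,\beta)$.

Let $\tX=GX$. Every point of $\R^d$ is within $h$ of $\tX$. Extend $\alpha$ invariantly to $\tX$, let $\tilde\pi$ be the sum of the images of $\pi$ under the diagonal action of $G$, and put
\[
u=\tfrac12|\cdot|^2-\alpha,\qquad \psi=u-\varphi\qquad\text{on }\tX .
\]
The function $\psi$ is periodic. For $(x,y)\in\spt\tilde\pi$ and $x'\in\tX\cap B(x,\rho)$ we have
\begin{equation}
\label{eq:sub}
u(x')\ge u(x)+\la x'-x,y\ra-2\eta h^2 .
\end{equation}
To see this we may assume $(x,y)\in\spt\pi$. Let $x''\in X$ be obtained by folding $x'$ back into $Q$. Folding is $1$-Lipschitz and fixes $Q$, so $(x'',y)\in\neigh_\rho(\pi)$ and
\[
\tfrac12|x'-y|^2-\alpha(x')\ge\tfrac12|x''-y|^2-\alpha(x'')\ge\tfrac12|x-y|^2-\alpha(x)-2\eta h^2 ,
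\]
which is \eqref{eq:sub}. This also shows that $\alpha$ changes by $O(h)$ between points at distance at most $3h$. Hence $\osc\psi\lesssim1$.

Gluing $\pi$ to the two couplings of Definition \ref{def:disc} and reflecting, we get a measure $\gamma$ on $\R^d\times\R^d$ with marginals exactly $f$ and $g$, such that $\gamma$-almost every $(z,y)$ is within $h$, in each component, of a pair in $\spt\tilde\pi$.

For $F:\tX\to\R$ and $r\ge4h$ define
\[
\omega_F(z,r)=\frac1r\,\min_{\ell\text{ affine}}\ \max_{\tX\cap B(z,r)}|F-\ell| ,
\qquad A(z,r)=\omega_u(z,r)+r ,
\]
and let $\ell^F_{z,r}$ be a minimizer, depending only on $F$ and $\tX\cap B(z,r)$. An affine function bounded by $m$ in modulus on $\tX\cap B(z,r)$ has slope at most $2m/r$ and is bounded by $2m$ on $B(z,r)$. For a linear function of $x-z$, an upper bound $m$ suffices. Thus, whenever $B(z,r)\subset B(z',r')$,
\begin{equation}
\label{eq:nested}
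\omega_F(z,r)+|\nabla\ell^F_{z,r}-\nabla\ell^F_{z',r'}|\lesssim\frac{r'}{r}\,\omega_F(z',r').
\end{equation}
Applying \eqref{eq:sub} on a ball of radius $4h$ gives
\begin{equation}
\label{eq:bottom}
|y-\nabla\ell^u_{z,8h}|\lesssim A(z,8h)
\qquad\text{for $(z,y)\in\spt\tilde\pi$ and for $\gamma$-a.e.\ $(z,y)$.}
\end{equation}

We also need a smooth version of $u$. Take a partition of unity $(\chi_i)$ subordinate to balls $B(z_i,4h)$ of bounded overlap, with $|\nabla\chi_i|\lesssim1/h$, and set $\bar u=\sum_i\chi_i\,\ell^u_{z_i,4h}$ and $\bar\psi=\bar u-\varphi$. Comparing each term with $\ell^u_{z,r}$ gives
\begin{equation}
\label{eq:smooth}
|\nabla\bar u(z)-\nabla\ell^u_{z,8h}|\lesssim A(z,8h),\qquad
|\bar u(z)-\ell^u_{z,r}(z)|\lesssim rA(z,r)\quad(r\ge8h).
\end{equation}

\subsection{Approximate Convexity}
\label{sec:convex}
In compactness arguments all data, including $f$ and $g$, may vary along a sequence. We suppress the index and pass to subsequences without comment. Uniform convergence of functions on finer and finer point sets has the obvious meaning.

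\begin{lemma}[Convex Limits]
\label{lem:convex}
Consider a sequence with $\rho/h\to\infty$, together with points $z$, affine functions $\ell$ and numbers $m\ge s$ with $s/h\to\infty$. Suppose that
\[
U(x)=\frac{(u-\ell)(z+sx)}{sm},\qquad x\in(\tX-z)/s,
\]
satisfies $|U|\le1$ on $B(0,1)$. Then a subsequence converges locally uniformly in the open unit ball to a convex function.
\end{lemma}
The proof is given in Appendix \ref{apx}. Since a convex function is nearly affine on most small balls, we obtain decay of $A$ in the mean. From now on $p=d+1$.

\begin{lemma}[Decay in the Mean]
\label{lem:decay}
There are constants $M\ge4$ and $R_1\ge8M$ such that for $\rho,s\ge R_1h$ and all $z$,
\[
\frac1{|B(z,s/2)|}\int_{B(z,s/2)}A(z',s/M)^p\,dz'\le2^{-p}A(z,s)^p .
\]
\end{lemma}
\begin{proof}
Let $U$ be convex with $|U|\le1$ on the open unit ball, so that it is $8$-Lipschitz on $B(0,3/4)$. Define $\omega_U$ as above, using whole balls. Let $|x|\le1/2$ and $\sqrt d\,t\le1/4$. The difference between $U$ and a supporting plane at $x$ is convex and non-negative, so on $B(x,t)$ it is bounded by the sum of its values at the points $x\pm\sqrt d\,te_i$. Hence
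\[
t\,\omega_U(x,t)\le\sum_{i=1}^d\big[U(x+\sqrt d\,te_i)+U(x-\sqrt d\,te_i)-2U(x)\big].
\]
The integral of the right side over $B(0,1/2)$ is $O(t^2)$, as one sees by moving one difference onto the indicator of the ball. Also $\omega_U\le8$. So we can fix $M$ such that, for all such $U$, the mean of $(\omega_U(\cdot,1/M)+1/M)^p$ over $B(0,1/2)$ is at most $2^{-p-1}$.

If no $R_1$ worked, there would be counterexamples with $\rho/h,\,s/h\to\infty$. Apply Lemma \ref{lem:convex} with $\ell=\ell^u_{z,s}$ and $m=A(z,s)$. For the limit $U$ we have $A(z+sx,s/M)/m\le\omega_U(x,1/M)+1/M+o(1)$ uniformly in $|x|\le1/2$, a contradiction.
\end{proof}

\subsection{Comparison with the Continuous Potential}
\label{sec:blowup}
Assume $\rho\ge R_1h$. Let $K$ be the smallest number of the form $2^kR_1h$, $k=0,1,\dots$, such that
\begin{equation}
\label{eq:K}
\omega_\psi(z,r)\le K\qquad\text{for all $z\in\R^d$ and all $r\ge K$.}
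\end{equation}
Since $\osc\psi\lesssim1$, this number exists and $K\lesssim1$. We collect three consequences of \eqref{eq:K}.

\paragraph{Scales above $K$.}
Apply \eqref{eq:K} on a ball of fixed large radius. By periodicity the approximating function has slope $O(K)$, so $\osc\psi\lesssim K$. Now fix $z_0$ and $r\ge K$, and write $\ell=\ell^\psi_{z_0,r}$ and $q=\nabla\ell$. Summing \eqref{eq:nested} over dyadic scales gives, for $L\ge1$, $z\in B(z_0,Lr)$ and $K\le s\le8Lr$,
\begin{equation}
\label{eq:slopes}
|q|\lesssim K\log(2+1/r),\qquad
|\nabla\ell^\psi_{z,s}-q|\lesssim K\log\big(2L(1+r/s)\big).
\end{equation}
Since $\nabla^2\varphi$ is bounded, we also have for all $z$
\begin{equation}
\label{eq:atK}
A(z,s)\lesssim s\quad(s\ge K),\qquad
|\nabla\ell^u_{z,K}-T(z)-\nabla\ell^\psi_{z,K}|\lesssim K .
\end{equation}
By \eqref{eq:smooth}, $|\bar\psi(z)-\ell^\psi_{z,K}(z)|\lesssim K^2$, and in particular $|\bar\psi-\psi|\lesssim K^2$ on $\tX$. For $z,z'\in B(z_0,Lr)$ and $s=K+|z-z'|$, comparison with $\ell^\psi_{z,2s}$ now gives
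\begin{equation}
\label{eq:modulus}
|(\bar\psi-\ell)(z)-(\bar\psi-\ell)(z')|\lesssim Ks\log\big(2L(1+r/s)\big).
\end{equation}

\paragraph{Scales below $K$.}
By Lemma \ref{lem:decay} and Fubini's theorem,
\[
\int_EA(\cdot,s/M)^p\le2^{-p}\int_{E+B(0,s/2)}A(\cdot,s)^p
\]
for every ball $E$ and $s\ge R_1h$. Iterate this from $s=K$, and use \eqref{eq:nested} for the intermediate and the smallest scales. With $\kappa=\log2/\log M$ we get $\int_BA(\cdot,s)^p\lesssim K^{d+p}(s/K)^{\kappa p}$ for every ball $B$ of radius $K$ and all $8h\le s\le K$. Summing over the dyadic scales between $8h$ and $s$, and using \eqref{eq:nested}--\eqref{eq:smooth}, we obtain
\begin{align}
\int_{z\in B}|y-\nabla\ell^u_{z,s}|^p\,d\gamma&\lesssim K^{d+p}(s/K)^{\kappa p},\label{eq:Lp}\\
\int_{z\in B}|y-\nabla\bar u(z)|^p\,d\gamma&\lesssim K^{d+p}(h/K)^{\kappa p}.\label{eq:grad}
\end{align}

\paragraph{Mass Arriving from Far Away.}
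With $z_0,r,q$ as above, put
\[
\eps=\frac Kr,\qquad \xi=\frac{T(z)-T(z_0)}r,\qquad w=\frac{y-T(z)-q}r .
\]
Cover $B(z_0,Lr)$ by balls of radius $K$. Then \eqref{eq:slopes}, \eqref{eq:atK} and \eqref{eq:Lp} with $s=K$ give
\begin{equation}
\label{eq:w}
r^{-d}\int_{|z-z_0|\le Lr}|w|^p\,d\gamma\lesssim L^d\big(\eps\log(2L/\eps)\big)^p .
\end{equation}
Let $E$ be a compact set. As $|\xi|\gtrsim|z-z_0|/r$, the condition $\xi+w\in E$ forces $|w|\gtrsim|z-z_0|/r$ once this ratio is large. Apply Markov's inequality on dyadic annuli and recall that $p=d+1$. For all $L\ge L_0(E)$ this yields
\begin{equation}
\label{eq:tail}
r^{-d}\,\gamma\big(\{|z-z_0|>Lr,\ \xi+w\in E\}\big)\lesssim L^{-1/2}\big(\eps\log(2/\eps)\big)^p .
\end{equation}

\begin{proposition}
\label{prop:K}
There are constants $R_2\ge R_1$ and $C$ such that $\rho\ge R_2h$ implies $K\le Ch$.
\end{proposition}
\begin{proof}
Otherwise there is a sequence with $\rho/h\to\infty$ and $K/h\to\infty$. By minimality of $K$ there are $z_0\in[0,2]^d$ and $r\ge K/2$ with
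\begin{equation}
\label{eq:bad}
\omega_\psi(z_0,r)>K/2 .
\end{equation}
Since $\osc\psi\lesssim K$, we have $r\lesssim1$. We may assume that $z_0,r,K$ converge, and that $f,g,\varphi,\nabla^2\varphi$ converge locally uniformly. The limits satisfy the same bounds and are related as in (F1). Let $H=\lim\nabla^2\varphi(z_0)$.

\medskip\noindent\emph{Case 1: $r/K$ is bounded.}
By \eqref{eq:atK} the functions $K^{-2}(u-\ell^u_{z_0,K})(z_0+Kx)$ are locally bounded. By Lemma \ref{lem:convex}, applied on larger and larger balls, they converge to a convex function $U$ on $\R^d$. Let $\gamma'$ be the image of $K^{-d}\gamma$ under
\[
(z,y)\mapsto\big(z-z_0,\ y-\nabla\ell^u_{z_0,K}\big)/K .
\]
Its marginal densities converge locally uniformly to positive functions $f_\infty$ and $g_\infty$.

If an affine function is within $t\omega$ of $U$ on $B(x,t)$, its slope is within $2\omega$ of every subgradient of $U$ at $x$. So \eqref{eq:Lp} with $s=tK$ gives, for fixed $L$ and $t\le1$,
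\[
\limsup\int_{|x|\le L}|y-\nabla U(x)|\,d\gamma'\lesssim t^\kappa+\int_{|x|\le L}\omega_U(x,t)\,dx .
\]
The right side tends to $0$ with $t$. By \eqref{eq:tail}, used with $K$ in place of $r$, a compact set of $y$'s receives uniformly little mass from $|x|>L$ when $L$ is large. Therefore $\nabla U$ pushes $f_\infty$ forward to $g_\infty$.

If $\lim K>0$, undo the scaling. Up to constants, $u$ converges to a convex function with the properties that characterize $\lim\varphi$ in (F1). So $\osc\psi\to0$, contradicting \eqref{eq:bad}.

If $K\to0$, then $f_\infty$ and $g_\infty$ are constant, and $U$ is quadratic by (F2). The limit of $K^{-2}(\psi-\ell^\psi_{z_0,K})(z_0+Kx)$ equals $U-\frac12\la x,Hx\ra$ up to an affine function. By \eqref{eq:modulus} it grows at most like $|x|\log|x|$, so it is affine. This again contradicts \eqref{eq:bad}.

\medskip\noindent\emph{Case 2: $\eps=K/r\to0$.}
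If $r\to0$, let $\ell=\ell^\psi_{z_0,r}$ as before. If $\lim r>0$, let $\ell$ instead be a constant equal to some value of $\psi$, and $q=0$. This changes $q$ by $O(K)$, so the estimates above remain valid. By \eqref{eq:modulus} the functions
\[
\Psi(x)=\frac{(\bar\psi-\ell)(z_0+rx)}{Kr}
\]
converge locally uniformly to some $\Psi_\infty$ of growth at most $|x|\log|x|$. By \eqref{eq:bad}, $\Psi_\infty$ is not affine.

Let $\zeta\in C_c^\infty(\R^d)$. Under $\gamma$, both $y$ and $T(z)$ have density $g$. Hence
\begin{equation}
\label{eq:marginal}
r^{-d}\int[\zeta(\xi+w)-\zeta(\xi)]\,d\gamma
=\int\zeta(v)\,\big[g(T(z_0)+q+rv)-g(T(z_0)+rv)\big]\,dv .
\end{equation}
The right side is $O(|q|r^{\sigma-1})$. For $|q|>r$ this follows from the bound $O(|q|^\sigma)$. For $|q|\le r$, move the translation onto $\zeta$ and subtract the constant $g(T(z_0))$. So the right side is $o(\eps)$: either $q=0$, or $r\to0$ and \eqref{eq:slopes} applies.

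On the left side, the region $|z-z_0|>L_0r$ contributes $o(\eps)$ for large fixed $L_0$, by \eqref{eq:tail}. On the rest, use Taylor's formula. The quadratic term is $o(\eps)$ by \eqref{eq:w}. In the linear term, \eqref{eq:grad} lets us replace $y$ by $\nabla\bar u(z)$ with an error $o(\eps)$, because $h/K\to0$. Dividing by $\eps$, we obtain
\begin{equation}
\label{eq:linear}
\int\la F,\nabla\Psi\ra\,dx\to0,\qquad
F(x)=f(z_0+rx)\,\nabla\zeta\Big(\frac{T(z_0+rx)-T(z_0)}r\Big).
\end{equation}

The fields $F$ have uniformly bounded supports and $C^{0,\sigma}$ norms, so they converge in $H^{\sigma/2}$ to a field $F_\infty$. By \eqref{eq:grad} and \eqref{eq:w}, $\nabla\Psi$ is $O(\log(1/\eps))$ in $L^1_{\rm loc}$. Replacing $\Psi$ by its mollification at scale $\eps$ amounts to mollifying $F$, and so changes the integral by $O(\eps^\sigma\log(1/\eps))$. By \eqref{eq:modulus} the mollified functions are locally bounded in every H\"older class of exponent below $1$, so they converge to $\Psi_\infty$ in $H^{1-\sigma/2}_{\rm loc}$. Thus $\int\la F_\infty,\nabla\Psi_\infty\ra=0$, as a pairing of $H^{\sigma/2}$ with $H^{-\sigma/2}$.

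If $r\to0$, then $F_\infty(x)$ is a positive multiple of $\nabla\zeta(Hx)$. Hence $\dv(H^{-1}\nabla\Psi_\infty)=0$ on $\R^d$, and $\Psi_\infty$ is affine by Liouville's theorem, a contradiction.

If $\lim r>0$, return to the variable $z$, in which $\Psi_\infty$ is periodic. With $a=f\,(\nabla^2\varphi)^{-1}\in C^{0,\sigma}$ formed from the limiting data, we have $\int\la a\nabla\vartheta,\nabla\Psi_\infty\ra=0$ for all $\vartheta=\zeta\circ T$. By approximation in $C^{1,3\sigma/4}$ this extends to all compactly supported $\vartheta\in C^{1,\sigma}$, and by a partition of unity to all $\vartheta\in C^{1,\sigma}$ on the torus $\R^d/2\Z^d$. Schauder theory provides such a $\vartheta$ for which $\dv(a\nabla\vartheta)$ equals $\Psi_\infty$ minus its mean. So $\Psi_\infty$ is constant, again a contradiction.
\end{proof}

\subsection{Global Optimality}
\begin{proof}[Proof of Theorems \ref{thm:local} and \ref{thm:reg}]
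Let $\rho\ge R_2h$, so that $K$ is comparable to $h$ and $\osc\psi\lesssim h$. For $(x,y)\in\spt\pi$, the estimates \eqref{eq:nested}, \eqref{eq:bottom} and \eqref{eq:atK} give
\[
|y-T(x)-\nabla\ell^\psi_{x,K}|\lesssim h .
\]
The first bound in \eqref{eq:slopes} now yields \eqref{eq:sup}. Let $(x',y')$ be another pair of $\spt\pi$ and $t=|x-x'|$. By the second bound in \eqref{eq:slopes}, both $y-T(x)$ and $y'-T(x')$ are within $Ch\log(2+t/h)$ of $\nabla\ell^\psi_{x,K+t}$. This proves \eqref{eq:lip}. Together with \eqref{eq:K} and $D(x,y)=0$ it also gives
\begin{align*}
D(x',y)&=u(x')-u(x)-\la x'-x,y\ra+O(h^2)\\
&=\varphi(x')-\varphi(x)-\la x'-x,T(x)\ra+O\big(h(t+h)\log(2+t/h)\big).
\end{align*}
By (F1) the main term is comparable to $t^2$, and \eqref{eq:slack} follows. Global optimizers are local optimizers for every $\rho$, so Theorem \ref{thm:reg} is proved.

The constant in \eqref{eq:slack} does not depend on $\rho\ge R_2h$. Choose $R\ge R_2$ so that the lower bound is non-negative for $t\ge Rh$, and take $\rho=Rh$. Given any $(x',y)\in X\times Y$, let $x$ be a partner of $y$. If $|x-x'|\le Rh$, then $(x',y)\in\neigh_{Rh}(\pi)$ and $D(x',y)\ge0$. Otherwise $D(x',y)\ge0$ by \eqref{eq:slack}. So $(\alpha,\beta)$ is globally feasible and $\pi$ is optimal.
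\end{proof}

\section{Complexity of Sparse Algorithms}
\label{sec:algorithm}

\subsection{Basic Algorithm}
By Theorem \ref{thm:local}, repeated optimization over $\neigh_{Rh}(\pi)$ stalls only at the optimum. It may be slow, since mass moves by at most $Rh$ per step. We therefore add neighbours at all dyadic distances.

Assume $h\le1/4$, and let $n$ be the power of two with $4h\le1/n<8h$. Partition $Q$ into $n^d$ equal \emph{cells}, indexed by $\{0,\dots,n-1\}^d$, and let $i(x)$ be the index of the cell of $x$. Every cell has $\mu$-mass comparable to $h^d$. For an integer $R'$ put
\begin{gather*}
S=\{2^jk:\ j=0,1,\dots,\ k\in\Z^d,\ |k|_\infty\le R'\},\\
\neigh_S(\pi)=\{(x',y)\in X\times Y:\ i(x')-i(x)\in S\text{ for some }(x,y)\in\spt\pi\}.
\end{gather*}

\begin{algorithm}
\label{alg}
Input: any coupling $\pi_0$. For $k=0,1,\dots$ let $\pi_{k+1}$ be a local optimizer for $\neigh_S(\pi_k)$, or for any larger set. Stop when the cost no longer decreases.
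\end{algorithm}

\begin{theorem}[Geometric Convergence]
\label{thm:conv}
There are constants $R'$ and $C$ such that in every $h$-discretization
\begin{equation}
\label{eq:rate}
\gap(\pi_{k+1})\le\Big(1-\frac1{C\log^2(1/h)}\Big)\gap(\pi_k).
\end{equation}
With $\nu_{\min}=\min_y\nu(y)$, Algorithm \ref{alg} returns an exact optimizer after at most $C\log^2(1/h)\log\frac1{h\nu_{\min}}$ iterations.
\end{theorem}
For the grid discretization this is $O(\log^3N)$ iterations. If $\pi_0$ and the outputs of the solver are vertices of the transport polytope, their supports have fewer than $2N$ elements, and each $\neigh_S(\pi_k)$ has $O(N\log N)$ elements.

\begin{proof}
Write $\pi=\pi_k$. Let $\pi^*$ be optimal and let $D\ge0$ be the slack of a global dual optimizer. Glue $\pi$ and $\pi^*$ along $Y$ to a measure $\Gamma$ on triples $(x,x^*,y)$, and put $t=|i(x)-i(x^*)|_\infty$. If $y^*$ is a $\pi^*$-partner of $x$, then for every $x'\in X$
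\[
D(x',y)-D(x,y)=D(x',y^*)+\la x'-x,y^*-y\ra+O(h^2).
\]
So Theorem \ref{thm:reg} gives
\begin{equation}
\label{eq:relaycost}
D(x',y)-D(x,y)\lesssim h^2s\,(s+t),\qquad s=1+|i(x')-i(x)|_\infty .
\end{equation}
Let $b\ge16$ be a large power of two and $R'=b^{d+2}$. Implicit constants will not depend on $b$. Call a triple \emph{far} if $t>R'$. For large $b$, \eqref{eq:slack} implies
\begin{equation}
\label{eq:far}
h^2\int_{\rm far}t^2\,d\Gamma\lesssim\gap(\pi).
\end{equation}
We construct a signed measure $\Delta$ on $\neigh_S(\pi)$ with zero marginals. Random choices are averaged over.

\medskip\noindent\emph{Step 1: Jumps.}
If a triple is not far, move its mass from $(x,y)$ to $(x^*,y)$. For a far triple, let its \emph{level} $L$ be the power of two with $L\le t/b<2L$. Then $L\ge b^{d+1}$. Put $L'=L/b^d$. Choose an index $m$ uniformly in the dyadic block of side $L$ that contains $i(x^*)$. Let $i'$ be the index whose coordinates take their lowest $\log_2L'$ binary digits from $i(x)$ and the others from $m$. Then $i'-i(x)\in L'\Z^d$ has norm at most $t+L\le R'L'$, so it lies in $S$. Move the mass from $(x,y)$ to $(x',y)$, with $x'$ distributed as $\mu$ conditioned on cell $i'$. The new slack is $O(h^2L^2)$.

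These moves remove all of $\pi$ and preserve the second marginal. To restore the first, we must pass the mass of each far triple from cell $i'$ to $x^*$.

\medskip\noindent\emph{Step 2: Relays.}
Let $i''-i\in S$. To \emph{relay} an amount of mass from cell $i$ to cell $i''$, subtract that multiple of $\pi$ conditioned on $i(x)=i$, and reattach the same targets to $\mu$ conditioned on cell $i''$. This preserves the second marginal and uses only pairs in $\neigh_S(\pi)$. By \eqref{eq:relaycost} it adds $O(h^2s(s+\bar t_i))$ to the slack per unit of mass. Here $s=1+|i''-i|_\infty$ is the \emph{length} of the relay, and $\bar t_i$ is the mean of $t$ given $i(x)=i$.

We route through the random index $m$, following an idea of Valiant and Brebner \cite{VB}. First replace the digits of $i'$ by those of $m$, one position at a time, from low to high. Then replace the digits of $m$ by those of $i(x^*)$, from high to low. All steps lie in $S$. A last relay, inside the cell of $x^*$, reattaches the targets to the point $x^*$. As $x^*$ has law $\mu$, the sum $\Delta$ of all jumps and relays has zero marginals.

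\medskip\noindent\emph{Step 3: Loads.}
Fix a level $L$. A given $i'$ can be reached from $O((bL/L')^d)$ cells, each time with probability at most $(L'/L)^d$. So it receives mass $O(b^dh^d)$. After $j$ steps of the first half of the route, the position is uniform on the dyadic block of side $2^j$ containing $i'$. The mass per cell is therefore still $O(b^dh^d)$, and the next relay has length $O(2^j)$, where $2^j<L'$. In the second half the position is uniform on the block of side $2^j\le L$ containing $i(x^*)$. The mass per cell is $O(h^d)$, and the next relay has length $O(2^j)$. Hence the relays of level $L$ leaving any one cell satisfy
\begin{equation}
\label{eq:load}
\sum\text{mass}\lesssim b^dh^d\log(1/h),\qquad
\sum\text{mass}\times\text{length}\lesssim(b^dL'+L)\,h^d\lesssim Lh^d .
\end{equation}
There are $O(\log(1/h))$ levels. So $\pi+\theta\Delta$ is a coupling for $\theta^{-1}=Cb^d\log^2(1/h)$.

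\medskip\noindent\emph{Step 4: Cost.}
Along one route $\sum s\lesssim L$. Thus the new slack after the jump, the terms $s^2$, and the terms $s\bar t_i$ with $\bar t_i\le b^{3/2}L$ together add $O(h^2b^{3/2}L^2)=O(b^{-1/2}h^2t^2)$ per unit of mass.

The remaining terms $s\bar t_i$ belong to levels $L<b^{-3/2}\bar t_i$. By \eqref{eq:load} they add $O(b^{-3/2}h^{d+2}\,\bar t_i^{\,2})$ at cell $i$. They occur only if $\bar t_i>b^{d+5/2}\ge4R'$. In that case at least half of $\bar t_i$ comes from far triples, and Jensen's inequality gives $h^d\,\bar t_i^{\,2}\lesssim\int_{{\rm far},\,i(x)=i}t^2\,d\Gamma$. With \eqref{eq:far} we conclude
\[
\int D\,d\Delta\le-\gap(\pi)+Cb^{-1/2}\gap(\pi).
\]
Fix $b$ so that $Cb^{-1/2}\le1/2$. Comparing $\pi_{k+1}$ with $\pi+\theta\Delta$ proves \eqref{eq:rate}.

\medskip\noindent\emph{Step 5: Termination.}
By \eqref{eq:rate} the algorithm stops only at an optimizer. As $\gap(\pi_0)\lesssim1$, we reach $\gap(\pi_k)<h^2\nu_{\min}$ within the stated number of steps. Then every $y$ has a $\pi_k$-partner $x$ with $D(x,y)<h^2$. By \eqref{eq:slack}, all $\pi^*$-partners of $y$ are within $O(h)$ of $x$. For large $b$ this means $\spt\pi^*\subset\neigh_S(\pi_k)$, so $\pi_{k+1}$ is optimal.
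\end{proof}

\subsection{Multi-Scale Scheme}
Recall from \cite{Sch} that $\neigh\supset\spt\pi$ is \emph{shielding} for $\pi$ if for every $(x_A,y_B)\notin\neigh$ there is $(x_s,y_s)\in\spt\pi$ with $(x_A,y_s)\in\neigh$ and
\begin{equation}
\label{eq:shield}
c(x_A,y_B)-c(x_s,y_B)>c(x_A,y_s)-c(x_s,y_s).
\end{equation}
The multi-scale algorithm of \cite{Sch} runs through the dyadic grid discretizations, from coarse to fine. On each level it first solves the problem restricted to the children of the pairs in the previous optimal support. It then optimizes over a shielding neighbourhood of the current plan until the cost repeats.

\begin{corollary}
\label{cor:multi}
There is a constant $C_0$ such that, with $\rho=C_0h\log(2/h)$ on the level of mesh width $h$, the sets $\neigh_\rho(\pi)$ are shielding throughout this algorithm. With this choice the algorithm solves at most three sub-problems per level. If the finest grid has $N$ points, all sub-problems together have $O(N\log^dN)$ variables.
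\end{corollary}
\begin{proof}
Let $\delta=Ch\log(2/h)$ and $E=\{(x,y):|y-T(x)|\le\delta\}$. By \eqref{eq:sup} on two consecutive levels, $E$ contains the initial neighbourhood and the supports of all optimal plans. Let $\pi$ be any coupling supported in $E$. Since $T$ is bi-Lipschitz, $\neigh_\rho(\pi)$ contains $E$ when $\rho/\delta$ is a large constant, and it has $O(\log^d(2/h))$ pairs per target. So the second solve is optimal, and the third repeats its cost.

It remains to check \eqref{eq:shield}. If $(x_A,y_B)\notin\neigh_\rho(\pi)$, write $T^{-1}(y_B)=x_A+tv$ with $|v|=1$ and $t\ge\rho-C\delta$. Take $x_s\in X$ within $O(h)$ of $x_A+Lhv$, and a partner $y_s$ of $x_s$. By (F1),
\[
\la x_s-x_A,\,y_B-y_s\ra\ge(L/C-C)\,ht-CL^2h\delta .
\]
If first $L$ and then $\rho/\delta$ are large, this exceeds $4\eta h^2$, which gives \eqref{eq:shield}, and $(x_A,y_s)\in\neigh_\rho(\pi)$.
\end{proof}

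\section{Examples}
\label{sec:examples}
In this section $d=2$, $\eta=0$, and $Q$ is translated so that its centre is the origin.

\subsection{Continuous Densities}
\begin{proposition}
There are continuous positive densities $f,g$ on $Q$ for which the conclusion of Theorem \ref{thm:local} fails for every $R$.
\end{proposition}
\begin{proof}
We use a potential with unbounded Hessian, in the spirit of \cite{Wang}. Let $\lambda(r)\ge1$ be smooth, equal to $1$ for $r\ge1/4$, and equal to each positive integer on some interval. Let it grow so slowly as $r\to0$ that $\lambda\,(r|\lambda'|+r^2|\lambda''|)$ is small and tends to $0$. Put $\varphi=\frac12(\lambda x_1^2+x_2^2/\lambda)$ with $\lambda=\lambda(|x|)$. Then $\nabla^2\varphi=\diag(\lambda,1/\lambda)$ up to an error that is small compared with $1/\lambda$, and $o(1/\lambda)$ at the origin. So $\varphi$ is strictly convex, and $f=\det\nabla^2\varphi$ extends to a continuous positive function. The homeomorphism $T=\nabla\varphi$ of $Q$ pushes $f$ forward to $g=1$.

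Given an integer $R$, take a large integer $m$. For small $h$, choose a box $B$ of width $h$ and height $mh$, with lower left corner $z$, in the region where $T=\diag(m,1/m)$. For a permutation $\tau$ of $\{1,\dots,m\}$ place atoms of mass $h^2$ at
\[
x^k=z+h\big((\tau(k)-\tfrac12)/m,\ k-\tfrac12\big),\qquad k=1,\dots,m.
\]
Each of the $m$ squares of side $h$ in $B$ contains one $x^k$, and each of those in $T(B)$ contains one $T(x^k)$. Discretize $f$ finely outside $B$, and let $\nu=T_\sharp\mu$. This is a $2h$-discretization, and $T$ is optimal for it. The slack is $D(x',T(x))=\varphi(x')-\varphi(x)-\la x'-x,T(x)\ra$. In particular
\[
D(x^k,T(x^l))=\frac{h^2}{2m}\big[(k-l)^2+(\tau(k)-\tau(l))^2\big].
\]

For large $m$ we can choose $\tau$ with $\tau(k_1)=k_1=\lfloor m/2\rfloor$ and $\tau(k_2)=k_1+1$, where $k_2=k_1+3R$, and with no other point of its graph within distance $10R$ of these two. Exchange the targets of $x^{k_1}$ and $x^{k_2}$. The resulting plan $\pi$ has two pairs of equal slack $\delta>0$, so it is not optimal. Increase $\beta$ by $\delta$ at these two targets. Then the slack vanishes on $\spt\pi$. The sets $\{D(\cdot,T(x^{k_i}))<\delta\}$ are ellipses inside $B$ that contain no atom except $x^{k_i}$. So the only violated constraints are the two pairs $(x^{k_i},T(x^{k_i}))$. Neither lies in $\neigh_{2Rh}(\pi)$, since $|x^{k_1}-x^{k_2}|\ge3Rh$. Thus $\pi$ is a local optimizer for $\neigh_{2Rh}(\pi)$.
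\end{proof}

\subsection{The Logarithm}
\begin{proposition}
The factor $\log(2/h)$ in \eqref{eq:sup} cannot be reduced, even for $f=g=1$.
\end{proposition}
\begin{proof}
Let $\lambda(x)=-\chi(x)\log(|x|^2+h)$, where $\chi$ is a fixed cut-off supported inside $Q$ and equal to $1$ near $0$. The gradient $V=\nabla(x_1\lambda)$ and the divergence-free field $V'=(\partial_2,-\partial_1)(x_2\lambda)$ both equal $\lambda e_1+O(1)$, and their derivatives are $O(h^{-1/2})$. For small $h$, the map $F=\id+hV$ is therefore the gradient of a strictly convex function and a diffeomorphism of $Q$. It is within $O(h)$ of the time-$h$ flow of $V'$, which preserves area. Let $\mu$ be uniform on a grid of spacing $h$, and $\nu=F_\sharp\mu$. This is an $O(h)$-discretization with $T=\id$. Its unique optimal plan is given by $F$, which moves the points nearest to the origin by $h\log(1/h)+O(h)$.
\end{proof}
So the radius $Rh$ that certifies optimality can be much smaller than the distance between the discrete and the continuous solution.

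\section{Discussion and Conclusion}
\label{sec:conclusion}

\paragraph{Comparison with \cite{OR} and \cite{Sch}.}
Oberman and Ruan enlarge the support by its neighbours, without a proof of exactness. Schmitzer reports sub-optimal fixed points when this step is iterated on inhomogeneous densities and on point clouds. Theorem \ref{thm:local} shows that, for H\"older data, these disappear once the neighbourhood has a fixed width in mesh units, however fine the mesh. Shielding remains the more general certificate: it needs no regularity, and Section \ref{sec:examples} shows that a neighbourhood of fixed width cannot replace it for all data.

\paragraph{Complexity.}
Theorem \ref{thm:conv} and Corollary \ref{cor:multi} bound both quantities that were left open in \cite{Sch}, the number of sub-problems and their size. They do so for regular data and for the neighbourhoods specified here. We have not bounded the number of iterations for the smallest neighbourhoods used in \cite{Sch}, built from the nearest grid neighbours and one target per point. Our constants come from compactness and are not explicit. Other costs, such as $|x-y|^p$ and the squared distance on the sphere, are not treated.

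\paragraph{Conclusion.}
For discretizations of positive H\"older densities on a cube, optimality is a local property at the scale of the mesh in every dimension, as it is on the line. The regularity behind this fact also allows the dense problem to be solved exactly by few sparse ones.

\appendix
\section{Additional Proofs}
\label{apx}
\paragraph{Proof of Lemma \ref{lem:convex}.}
Put $\eps=h/s$ and $X'=(\tX-z)/s$. Every point is within $\eps$ of $X'$. By \eqref{eq:sub} and $m\ge s$, for each $x\in X'$ there is a vector $v_x$ with
\begin{equation}
\label{eq:subscaled}
U(x')\ge U(x)+\la x'-x,v_x\ra-2\eta\eps^2\qquad\text{for }x'\in X'\cap B(x,\eps\rho/h).
\end{equation}

\noindent\emph{Touching from above.}
Let $4\eps\le t\le\eps\rho/h$, and suppose that $x\in X'$ maximizes $U-\Phi$ over $X'\cap B(x,t)$. Suppose that on this ball $|\nabla^2\Phi|\le H$ with $H\ge1$, and $\partial_{ee}\Phi\le-\theta H$ for some unit vector $e$ and some $\theta>0$. We claim that
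\begin{equation}
\label{eq:touch}
t\lesssim\eps/\theta .
\end{equation}
By \eqref{eq:subscaled}, the function $P(x')=\Phi(x')-\Phi(x)-\la x'-x,v_x\ra$ is at least $-2\eta\eps^2$ on $X'\cap B(x,t)$. Hence $-\la\nabla P(x),x'-x\ra\lesssim Ht^2$ there, and so $|\nabla P|\lesssim Ht$ on the whole ball. It follows that $P\ge-CHt\eps$ on $B(x,t/2)$. On the other hand, $P(x+te/2)+P(x-te/2)\le-\theta Ht^2/4$. This proves \eqref{eq:touch}.

\medskip\noindent\emph{Equicontinuity.}
Fix $\delta\in(0,1)$, and let $x_0\in X'$ with $|x_0|\le1-\delta$. Put $\Phi=4\delta^{-1/2}|\cdot-x_0|^{1/2}$, and let $x$ maximize $U-\Phi$ over $X'\cap B(0,1)$. Then $\Phi(x)\le2$, so $|x-x_0|\le\delta/4$. If $|x-x_0|\ge100L\eps$, the hypotheses of \eqref{eq:touch} hold far enough along the sequence, with $t=L\eps$, $e$ the radial direction and $\theta=1/4$. This is impossible for a large constant $L$. So $|x-x_0|\lesssim\eps$.

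By maximality and \eqref{eq:subscaled}, $\la x'-x,v_x\ra\lesssim(\eps/\delta)^{1/2}$ on $X'\cap B(x,4\eps)$, whence $|v_x|\lesssim(\eps\delta)^{-1/2}$. Now \eqref{eq:subscaled} with $x'=x_0$ gives $U(x)\le U(x_0)+C(\eps/\delta)^{1/2}$. Using maximality once more,
\[
U(x')-U(x_0)\lesssim\delta^{-1/2}\big(|x'-x_0|+\eps\big)^{1/2}\qquad\text{for all }x'\in X'\cap B(0,1).
\]
By the Arzel\`a--Ascoli argument, a subsequence converges locally uniformly to a continuous function $U_\infty$.

\medskip\noindent\emph{Convexity.}
Suppose that $U_\infty-\Phi$, with $\Phi$ smooth, has a strict local maximum at a point where $\nabla^2\Phi$ has a negative eigenvalue. Then $U-\Phi$ has local maxima nearby, at which \eqref{eq:touch} applies with fixed $\theta$ and $t=L\eps$, for every fixed $L\ge4$. This is impossible. Thus $U_\infty$ is convex in the viscosity sense, and hence convex \cite[Lemma 1]{ALL}. \qed

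\end{document}
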